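# Same Seed, Same Sample: Polynomial-Time Correlated Sampling from Hidden Markov Models and Other Low-Rank Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Correlated sampling lets two parties with close distributions draw the same sample from a shared seed. It is the standard route to replicable learning, but on sequences of length $n$ the classical samplers take exponential time, and coupling one symbol at a time loses a factor of $\sqrt n$. We give a polynomial-time correlated sampler for hidden Markov models and, more generally, for distributions with tractable marginals and low rank along a shared tree. These include structured probabilistic circuits and tree tensor networks.

Suppose the *observed* sequences have laws at total variation distance $\delta$. Up to an inverse-polynomial error, the two samples differ with probability $O(\delta\log(e/\delta))$, whatever the length. For each fixed $\delta$, our bound tends to the optimal value $2\delta/(1+\delta)$ as $n\to\infty$. The hidden states of the two models need not be related in any way. The main new tool is a random schedule that reveals the coordinates in $O(\log n)$ stages and keeps hidden variables from being overcounted.

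## 1 Introduction

Suppose two parties hold distributions $P$ and $Q$ at total variation distance $\delta$ and share a random seed. Without communicating, each can draw a sample so that the two samples differ with probability at most $2\delta/(1+\delta)$ (Broder, 1997; Kleinberg and Tardos, 2002; Holenstein, 2007). This is optimal in the worst case (Bavarian et al., 2020). This primitive, *correlated sampling*, turns a learner whose output distribution is stable into a *replicable* learner, whose output itself is stable (Ghazi et al., 2021; Impagliazzo et al., 2022; Bun et al., 2023; Kalavasis et al., 2023).

The classical samplers take time proportional to the size of the domain, which is exponential for sequences. Bun et al. (2023) show that efficient correlated sampling from arbitrary samplers faces a cryptographic barrier. The usual efficient substitute couples one symbol at a time (Daliri et al., 2024). However, $\mathrm{Ber}(1/2)^{\otimes n}$ and $\mathrm{Ber}(1/2+c/\sqrt n)^{\otimes n}$ are at distance $O(c)$, and on this pair the substitute succeeds with probability at most $e^{-c\sqrt n}$. This leaves the following question.

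> *Can two parties who hold statistically close latent-variable models generate the same sequence in polynomial time, with a failure probability that does not grow with its length?*

We show that they can, for hidden Markov models (HMMs) and their low-rank generalizations.

**Why hidden states matter.** Independently trained models may produce almost the same sequences from unrelated state spaces, so coupling the hidden states is not an option. The sampler must work with observable probabilities. These are redundant, because one hidden variable can be visible in every part of the sequence. A sampler that examines the parts separately pays for the same discrepancy many times.

### 1.1 Setting: Correlated Sampling from Low-Rank Models

Let $\Sigma$ be an alphabet of size $q$. Each party has a *marginal oracle* for a distribution on $\Sigma^n$. Given values for any subset of the coordinates, the oracle returns their probability as a rational number with at most $b$ bits.

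The parties also share a binary tree whose leaves are the coordinates. A distribution has *rank* at most $r$ if, for every subtree, the matrix of joint probabilities of the coordinates inside and outside the subtree has rank at most $r$. An HMM with $k$ states has rank at most $k^2$ along any tree of intervals, and the forward algorithm implements its oracle.

### 1.2 Theoretical Contributions: Agreement Independent of Length

**Contribution I: A polynomial-time sampler.** Write $\delta=d_{\rm TV}(P,Q)$ and $d_{\rm Hel}^2=1-\sum_x\sqrt{P(x)Q(x)}$. Recall that $d_{\rm Hel}^2\le\delta\le\sqrt2\,d_{\rm Hel}$.

**Theorem 1.1 (Corollary of Theorem 3.4).** *There is an algorithm $\mathsf{Samp}$, with running time and seed length $\mathrm{poly}(n,r,q,b,1/\varepsilon)$, such that the following holds for all $P,Q$ of rank at most $r$ along a shared tree. For a uniformly random seed $\sigma$, the law of $\mathsf{Samp}(P;\sigma)$ is within $\varepsilon$ of $P$ in total variation, and*
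$$
\Pr_\sigma\big[\mathsf{Samp}(P;\sigma)\ne\mathsf{Samp}(Q;\sigma)\big]\le\frac{2\delta}{1+\delta}+\min\Big\{\delta\log\frac e\delta,\ \frac{d_{\rm Hel}}{\sqrt{\log n}}\Big\}+\varepsilon .
$$

The first term is necessary even with unlimited computation. The second is at most $1/\sqrt{\log n}$. Apart from $\varepsilon$, the whole bound is both $O(\delta\log(e/\delta))$ and $O(d_{\rm Hel})$. We do not obtain $O(\delta)$ uniformly in $\delta$.

**Contribution II: A schedule that prevents overcounting.** Divergences between the marginals of disjoint blocks can sum to $n$ times the divergence between the joint laws. We reveal the coordinates in $O(\log n)$ random stages. At each stage, the conditional divergences of *all* blocks of the tree sum in expectation to at most twice the joint divergence (Lemma 3.1). This requires no assumption on the distributions.

**Contribution III: Consequences for replicability.** Any learner that outputs accurate low-rank models yields a replicable generator, with no extra data and no identifiability assumption (Corollary 4.1). We also obtain efficient replicable agnostic learners for classes described by ordered branching programs (Corollary 4.2).

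**Roadmap.** Section 2 fixes the definitions, Section 3 presents the sampler and its guarantees, and Section 4 gives the applications. Appendix A discusses earlier work. Appendices B–E contain all proofs.

## 2 Preliminaries

Throughout, $n\ge2$, $\varepsilon\in(0,1)$ is rational, and logarithms are natural. For $S\subseteq[n]$, we write $P_S$ for the marginal on $S$ and $P(x_S)$ for its value at $x_S$. A probability conditioned on a null event is taken to be zero.

A *variable tree* $\mathcal T$ is a rooted tree with leaves $[n]$ in which every internal node has two children. We identify a node $v$ with the set of leaves below it, and write $v^c=[n]\setminus v$. There are $N=2n-1$ nodes. We write $D$ for the depth, so $n\le2^D$.

**Definition 2.1.** A distribution $P$ has *rank at most $r$ along $\mathcal T$* if, for every node $v$, the matrix $M_v[x_v,x_{v^c}]=P(x)$ has real rank at most $r$.

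**Remark 2.2 (Special cases).** Each of the following models has a polynomial-time marginal oracle when its parameters are rational.

- In a possibly time-inhomogeneous HMM with $k$ states, an interval is independent of its complement given the hidden states at its two ends. The rank along a tree of intervals is at most $k^2$.
- A mixture of $k$ product distributions has rank at most $k$ along every tree.
- A smooth, structured-decomposable probabilistic circuit with $k$ gates has rank at most $k$ along its variable tree. Indeed, $M_v$ is a sum of one rank-one term for each gate with scope $v$.
- A tensor train or tree tensor network of bond dimension $k$ has rank at most $k$ along its own tree, even with signed parameters. Its normalized square has rank at most $k^2$.

We may always assume that the tree is shallow.

**Lemma 2.3.** *From $\mathcal T$ one can compute in polynomial time a variable tree $\mathcal T'$ of depth $O(\log n)$ such that rank at most $r$ along $\mathcal T$ implies rank at most $r^2$ along $\mathcal T'$.*

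**Shared randomness.** We first assume that the parties share a uniformly random function from strings to bits. They can then attach an independent coin to any *key*. The proof of Theorem 3.4 replaces this function by a short seed.

## 3 Theoretical Analysis of Correlated Sampling

The sampler builds polynomial-size weighted lists of partial sequences, merges them, and thins the result with shared coins. It commits to a sequence only at the end. We arrange for the weights, in aggregate, to change little when $P$ is replaced by $Q$.

### 3.1 A Random Schedule for Revealing Coordinates

A natural way to thin the list for a block $v$ is according to the marginal probability $P(x_v)$. This score depends on nothing outside the block, so sibling lists can be built separately. It is also too sensitive. If $P$ and $Q$ are mixtures of $0^n$ and $1^n$ with slightly different weights, each of the $N$ blocks sees the entire discrepancy.

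In this example it suffices to reveal one coordinate first. In general, hidden variables can persist over many different lengths, and neither party knows where the models differ. The following schedule handles all cases at once.

Set $H=3(D+1)$.

1. Draw $s$ uniformly from $\{0,\dots,N-1\}$. Then draw $s$ independent uniform nodes of $\mathcal T$.
2. Let $t_i$ be the number of draws that contain coordinate $i$. If some $t_i\ge H$, start again.
3. Set $O_h=\{i:t_i\ge H-h\}$ for $0\le h\le H$, and $I_h=O_h\setminus O_{h-1}$ for $h\ge1$.

Thus $\emptyset=O_0\subseteq\dots\subseteq O_H=[n]$, and stage $h$ reveals $I_h$.

**Lemma 3.1.** *Each attempt succeeds with probability at least $1/2$. For every nondecreasing set function $F:2^{[n]}\to\mathbb R$ and every $h\in[H]$,*
$$
\mathbb E\sum_{v\in\mathcal T}\Big[F\big(O_{h-1}\cup(v\cap I_h)\big)-F(O_{h-1})\Big]\le2\big(F([n])-F(\emptyset)\big).
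$$

### 3.2 Smooth Thinning

For the parties to share a thinning coin, its bias must not depend on their models. We therefore record the bias in a *mark* attached to the candidate. The model decides only how much weight each mark receives.

**Marks.** Fix positive integers $T$ and $L$. A mark is a pair $y=(j,c)\in\mathbb Z\times[L]$, and its survival probability is $\pi(y)=\min\{1,2^j\}$. Define a smooth substitute for $\log_2$ and a bump function by
$$
\ell\big(2^m(1+t)\big)=m+\frac{4t-t^2}{3}\quad(m\in\mathbb Z,\ 0\le t<1),\qquad\varphi(s)=\max\{T^2-s^2,0\}^2 .
$$
A candidate of weight $\omega>0$ spreads its weight over marks according to
$$
\kappa\big((j,c)\mid\omega\big)=\frac{\varphi(\ell(\omega)-j)}{L\sum_{i\in\mathbb Z}\varphi(\ell(\omega)-i)} .
$$
Set $\kappa(y\mid0)=0$.

**The computation tree.** Given a schedule, form a binary tree $\mathcal G$ as follows. Each node $\alpha$ has a *scope* $S_\alpha$ and a *context* $C_\alpha$.

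- For each $h\in[H]$, there is a copy of $\mathcal T$ made of *block nodes* $(h,v)$. Such a node has scope $v\cap I_h$ and context $O_{h-1}$.
- There are *trunk nodes* $\langle0\rangle,\dots,\langle H\rangle$, where $\langle h\rangle$ has scope $O_h$ and empty context. The node $\langle0\rangle$ is a leaf. For $h\ge1$, the children of $\langle h\rangle$ are $\langle h-1\rangle$ and $(h,[n])$.

The root is $\langle H\rangle$, and the height is at most $H+D\le2H$. Empty scopes are allowed. The *score* of $\alpha$ at $x\in\Sigma^n$ is $P_\alpha=P(x_{S_\alpha}\mid x_{C_\alpha})$.

**Weights.** A *configuration* $z=(x,(y_\alpha))$ consists of a sequence $x$ and a mark for every internal node of $\mathcal G$. Its *particle* at $\alpha$, written $z_\alpha$, consists of $x_{S_\alpha}$ and the marks at or below $\alpha$.

Set $f_\alpha=1$ at the leaves. At an internal node with children $\alpha',\alpha''$, set
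$$
\omega_\alpha=P_\alpha f_{\alpha'}f_{\alpha''},\qquad f_\alpha=f_{\alpha'}f_{\alpha''}\,\frac{\kappa(y_\alpha\mid\omega_\alpha)}{\pi(y_\alpha)} .\tag{1}
$$
The weight of the particle is $w_\alpha=P_\alpha f_\alpha$. These quantities depend only on $z_\alpha$ and $x_{C_\alpha}$. With $w(z)=w_{\langle H\rangle}$ and $\pi(z)=\prod_\alpha\pi(y_\alpha)$, define
$$
\bar P(z)=\pi(z)\,w(z)=P(x)\prod_\alpha\kappa(y_\alpha\mid\omega_\alpha).\tag{2}
$$
This is the law obtained by drawing $x\sim P$ and then drawing the marks from the bottom up. Define $\bar Q$ in the same way, with the same schedule.

The marks could make the two models much easier to tell apart. The next result shows that they do not.

**Proposition 3.2.** *Let $T\ge16\sqrt H$. For all $P,Q$, of any rank,*
$$
\mathbb E\,d_{\rm TV}(\bar P,\bar Q)\le\delta+\frac1T\min\Big\{600H\,\delta\log\frac e\delta,\ 50\sqrt H\,d_{\rm Hel}\Big\},
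$$
*where the expectation is over the schedule.*

### 3.3 The Sampler

The key of a configuration at an internal trunk node $\alpha$ is $(\alpha,z_\alpha)$. Its key at an internal block node $\alpha=(h,v)$ is $(\alpha,z_{\langle h-1\rangle},z_\alpha)$. Each key has an independent shared coin, which lands heads with probability $\pi(y_\alpha)$.

A configuration is *alive* if all its coins land heads, which happens with probability $\pi(z)$. Each configuration also has an independent shared variable $\theta_z$, uniform on $[0,1]$. We use the parameters
$$
\varepsilon_0=\frac{\varepsilon}{16},\qquad K=\Big\lceil\frac{2nHr}{\varepsilon_0}\Big\rceil,\qquad L=2^TnK^2,\qquad\gamma=\frac{\varepsilon_0}{3H}.
$$

To *merge* two lists at $\alpha$, take every pair with one particle from each list and compute $\omega_\alpha$. Keep each extension of the pair by a mark $y$ such that $\kappa(y\mid\omega_\alpha)>0$ and the corresponding coin lands heads.

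> **Algorithm 1: Staged correlated sampling**
>
> Draw the schedule. Then repeat the following round, with fresh shared coins and variables $\theta_z$ each time.
>
> 1. Let $\mathcal L_0$ contain only the empty particle.
> 2. For $h=1,\dots,H$, set $\mathcal L_h=\emptyset$ and do the following for each $p\in\mathcal L_{h-1}$.
>    - At each leaf of stage $h$, list all assignments to its scope that have positive score given $p$. An empty scope has one assignment.
>    - Merge these lists up the stage-$h$ copy of $\mathcal T$.
>    - Merge $\{p\}$ with the list of $(h,[n])$ at the node $\langle h\rangle$, and add the results to $\mathcal L_h$.
> 3. *Select* each $z\in\mathcal L_H$ with $\theta_z<\gamma\min\{1,w(z)\}$. If exactly one configuration is selected, return it.

A particle of positive weight has children of positive weight. Hence $\mathcal L_H$ consists of exactly the alive configurations with $w(z)>0$.

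Configurations share coins, so they might tend to survive in large clusters. The rank assumption rules this out, and that is its only role.

**Proposition 3.3.** *Fix a schedule, let $P,Q$ have rank at most $r$ along $\mathcal T$, and put $\bar\delta=d_{\rm TV}(\bar P,\bar Q)$.*

1. *The output of Algorithm 1 on $P$ has law within $2\varepsilon_0$ of $\bar P$.*
2. *The outputs on $P$ and $Q$ differ with probability at most $2\bar\delta/(1+\bar\delta)+8\varepsilon_0$.*
3. *The expected running time is $\mathrm{poly}(2^D,2^T,r,q,b,1/\varepsilon)$.*

Discarding the marks gives our main result.

**Theorem 3.4.** *For every integer $T\ge16\sqrt H$, there is a sampler with worst-case running time and seed length $\mathrm{poly}(2^D,2^T,r,q,b,1/\varepsilon)$ such that the following holds. If $P,Q$ have rank at most $r$ along $\mathcal T$, then the output laws are within $\varepsilon$ of $P$ and $Q$, and the outputs differ with probability at most*
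$$
\frac{2\delta}{1+\delta}+\frac1T\min\Big\{1200H\,\delta\log\frac e\delta,\ 100\sqrt H\,d_{\rm Hel}\Big\}+\varepsilon .
$$

## 4 Applications to Replicability

An algorithm is *$\rho$-replicable* if two runs, on independent data from the same source and with the same seed, give the same output with probability at least $1-\rho$.

### 4.1 Replicable Generation

**Corollary 4.1.** *Suppose a learner outputs a marginal oracle for a model $\hat P$ of rank at most $r$ along a fixed tree, and that $\mathbb E\,d_{\rm TV}(\hat P,P^\star)\le\eta\le1/2$. Then $\mathsf{Samp}(\hat P;\sigma)$ has law within $\eta+\varepsilon$ of $P^\star$ and is $(6\eta\log(e/\eta)+\varepsilon)$-replicable.*

The learner itself need not be stable. The two runs may even use different learners that meet these assumptions.

### 4.2 Replicable Agnostic Learning

Identify a binary classifier on the domain $[n]$ with a string in $\{0,1\}^n$. Suppose a nonempty class $\mathcal F\subseteq\{0,1\}^n$ is the set of strings accepted by a given deterministic branching program of width $k$ that reads the bits in order. For example, unions of at most $d$ intervals have width $O(d)$ and $\log|\mathcal F|=O(d\log n)$.

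**Corollary 4.2.** *For $\eta,\beta,\rho\in(0,1/2)$, there is a $\rho$-replicable algorithm that, with probability at least $1-\beta$, outputs a member of $\mathcal F$ whose error is within $\eta$ of the best in $\mathcal F$. It uses $O\big(\log^2(|\mathcal F|/\beta)/(\eta\rho)^2\big)$ examples and runs in time $\mathrm{poly}(n,k,1/\eta,1/\beta,1/\rho)$.*

The finite-class learner of Bun et al. (2023) has the same quadratic dependence on $\log|\mathcal F|$, but it enumerates the class.

## 5 Discussion

Low rank and tractable marginals suffice for efficient correlated sampling, regardless of how a model represents its hidden state. Three questions remain.

- Can the factor $\log(e/\delta)$ be removed? Our proof incurs it as the entropy of the bit that records whether an optimal coupling fails.
- Can the sampler be made practical? The polynomial in Theorem 1.1 has very large degree. The choice $T=\lceil16\sqrt H\rceil$ still gives disagreement $O(d_{\rm Hel})+\varepsilon$, but even then our bound on the number of candidates examined is $n^{13+o(1)}$ for constant $r,q,\varepsilon$.
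- Is a shared tree necessary? It is automatic for HMMs, but not for circuits whose structure is learned from data.

## Appendix A: Comparison with Prior Work

**Efficient correlated sampling.** Bun et al. (2023) give an efficient approximate correlated sampler for general sampling circuits, assuming that one-way functions do not exist. They also separate efficient privacy from efficient replicability under a cryptographic assumption. Theorem 1.1 is unconditional and restricts the model class instead. Daliri et al. (2024) apply communication-free coupling to language models token by token. We know of no published polynomial-time sampler for HMMs whose sequence-level guarantee is independent of length.

**Replicability.** Exponential-time correlated sampling appears in Karbasi et al. (2023) and Hopkins et al. (2025), and correlated sampling of a joint output underlies the composition theorem of Banihashem et al. (2026). Hopkins et al. (2024) pose the closely related problem of efficient isoperimetric tilings. These uses essentially concern independent coordinates, the case $r=1$. There the overcounting addressed by Lemma 3.1 does not occur.

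**Particle methods.** Thinning with shared coins is coordinated Poisson sampling (Brewer et al., 1972), and reweighting the survivors is rejection control (Liu et al., 1998). Merging populations along a tree comes from divide-and-conquer sequential Monte Carlo (Lindsten et al., 2017). Running one particle method inside another comes from Naesseth et al. (2015). Golowich et al. (2026) combine an unbiased particle measure with an outer rejection loop, and charge rare large density ratios to an additive error. Proposition 3.3 uses both devices.

**Other techniques.** Compactly supported noise with small Fisher information is central to the rounding scheme of Kindler et al. (2008). The proof of Lemma 3.1 is a telescoping argument of the kind behind Russo's formula (Russo, 1981) and the pinning lemma (Montanari, 2008; Raghavendra and Tan, 2012). Anari et al. (2024) use pinning for parallel sampling with marginal oracles. Our schedule advances whole subtrees at random, which is why it controls blocks of every size. Lemma B.1 uses barycentric spanners (Awerbuch and Kleinberg, 2004), and Lemma 2.3 uses standard tree balancing (Brent, 1974). Corollary 4.2 follows Ghazi et al. (2021) in applying correlated sampling to the exponential mechanism.

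## Appendix B: Technical Tools

**Lemma B.1.** *If finitely many probability vectors $p_i$ span a space of dimension at most $r$, then $\sum_x\max_ip_i(x)\le r$.*

**Proof.** Among the $p_i$, choose a basis of their span with the largest absolute determinant, measured in fixed coordinates on the span. By Cramer's rule, every $p_i$ has coefficients in $[-1,1]$ in this basis. Thus every $p_i$ is bounded pointwise by the sum of the basis vectors, which has mass at most $r$. ∎

**Lemma B.2.** *For $\omega>0$, the distribution $\kappa(\cdot\mid\omega)$ is supported on at most $2TL$ marks, and the following hold.*

1. $\omega\,\kappa(y\mid\omega)/\pi(y)\le\max\{\omega,2^T\}/L$ *for all $y$.*
2. $\sum_{y:\,\kappa(y\mid\omega)>0}\pi(y)\le2^{T+1}L\omega$.
3. *Each $\kappa(y\mid\cdot)$ is continuously differentiable on $[0,\infty)$. For $y\sim\kappa(\cdot\mid\omega)$, the variable $\xi=\omega\,\partial_\omega\log\kappa(y\mid\omega)$ has mean zero and $\mathbb E\xi^2\le128/T^2$.*

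**Proof.** The function $\ell$ is increasing, and $\ell(2^m)=m$. Hence $\kappa((j,c)\mid\omega)>0$ exactly when $2^{j-T}<\omega<2^{j+T}$. This gives the bound on the support. Item 1 follows from $\kappa\le1/L$, and item 2 follows by summing a geometric series.

The one-sided derivatives of $\ell$ agree at powers of two, and $\omega\ell'(\omega)=(1+t)(4-2t)/3\le3/2$. The function $\varphi$ is continuously differentiable, and $\kappa(y\mid\cdot)$ vanishes near zero. This proves the smoothness claim. Differentiating $\sum_y\kappa(y\mid\omega)=1$ gives $\mathbb E\xi=0$.

The variable $\xi$ is $\omega\ell'(\omega)$ times the centered version of $(\varphi'/\varphi)(\ell(\omega)-j)$. For $|s|<T$ we have $\varphi'(s)^2/\varphi(s)=16s^2\le16T^2$. At least $T$ integers lie within $T/2$ of $\ell(\omega)$, so $\sum_i\varphi(\ell(\omega)-i)\ge9T^5/16$. Therefore
$$
\mathbb E\xi^2\le\frac94\cdot\frac{2T\cdot16T^2}{9T^5/16}=\frac{128}{T^2}.\qquad∎
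$$

**Lemma B.3.** *Let $a\in(0,1)$ and $a'\in[0,1)$. Put $s=\frac a{1-a}$ and $\Delta=\log\frac{1-a}{1-a'}$. Then*
$$
(1-a')\min\{\Delta^2/s,\ |\Delta|\}\le9\,\mathrm{KL}\big(\mathrm{Ber}(a')\,\|\,\mathrm{Ber}(a)\big).
$$

**Proof.** The divergence is at least $(\sqrt a-\sqrt{a'})^2$. If $a'\le4a$, the inequality $\log^2(u/u')\le(u-u')^2/(uu')$ gives
$$
(1-a')\Delta^2/s\le(a-a')^2/a\le9(\sqrt a-\sqrt{a'})^2 .
$$
If $a'>4a$, the inequality $\log u\le u-1$ gives $(1-a')|\Delta|\le a'-a\le3(\sqrt a-\sqrt{a'})^2$. ∎

**Proof of Lemma 2.3.** Call a set a *piece* if it is a node $u$ of $\mathcal T$, or has the form $u\setminus u'$ for a proper descendant $u'$ of $u$. Fix $x_{u\setminus u'}$ and view $P$ as a function of $(x_{u'},x_{u^c})$. This function lies in the tensor product of the column space of $M_{u'}$ and the row space of $M_u$. So the matrix of every piece has rank at most $r^2$. It remains to build a shallow tree of pieces.

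Given a node $u$ with $|u|\ge2$, descend to the larger child until the size is at most $2|u|/3$. The node $u'$ reached has size at least $|u|/3$. Split $u$ into $u'$ and $u\setminus u'$.

A piece $u\setminus u'$ is the disjoint union of the nodes $u_1,\dots,u_p$ that hang off the path from $u$ to $u'$. Every consecutive run of these nodes forms a piece. Choose $i$ so that the runs before and after $u_i$ each contain at most half of the elements. Separate the nonempty parts among these three with at most two binary splits, and then split $u_i$ as above.

Within three levels, every part is a singleton or has shrunk by a factor of $2/3$. ∎

## Appendix C: Proofs for the Schedule and the Marks

### C.1 Proof of Lemma 3.1

Given $s$, each $t_i$ is binomial with mean at most $D+1$, so $\mathbb E2^{t_i}\le e^{D+1}$. By Markov's inequality and a union bound, an attempt fails with probability at most $2^De^{D+1}8^{-(D+1)}\le1/2$.

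Now consider one attempt, without conditioning on success. Let $v_1,\dots,v_N$ be independent uniform nodes. Let $A_s$ be the set of coordinates that lie in more than $H-h$ of $v_1,\dots,v_s$, and let $B_s$ be the set of those that lie in exactly $H-h$. For uniform $s$, the pair $(A_s,B_s)$ has the law of $(O_{h-1},I_h)$.

We have $A_{s+1}=A_s\cup(v_{s+1}\cap B_s)$. Hence, for each fixed $s$,
$$
\mathbb E\sum_v\big[F(A_s\cup(v\cap B_s))-F(A_s)\big]=N\,\mathbb E\big[F(A_{s+1})-F(A_s)\big].
$$
Averaging over $s\in\{0,\dots,N-1\}$ gives $\mathbb E[F(A_N)-F(A_0)]\le F([n])-F(\emptyset)$. The sum over $v$ is nonnegative, so conditioning on success at most doubles its expectation. ∎

Summing over the stages and adding the trunk nodes gives, for every nondecreasing $F$,
$$
\mathbb E\sum_{\alpha\in\mathcal G}\big[F(C_\alpha\cup S_\alpha)-F(C_\alpha)\big]\le3H\big(F([n])-F(\emptyset)\big).\tag{3}
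$$

### C.2 Proof of Proposition 3.2

Let $U(x)=\min\{P(x),Q(x)\}$. For $x$ with $U(x)>0$, define
$$
\Delta_\alpha=\log\frac{P_\alpha}{Q_\alpha},\qquad V(x)=\Big(\sum_{\alpha\text{ internal}}\Delta_\alpha^2\Big)^{1/2}.
$$
Let $\mu_x^P$ and $\mu_x^Q$ be the conditional laws of the marks given $x$ under $\bar P$ and $\bar Q$. We need two lemmas.

**Lemma C.1.** *If $T\ge16\sqrt H$, then $d_{\rm TV}(\mu_x^P,\mu_x^Q)\le10V(x)/T$.*

**Lemma C.2.** $\mathbb E\sum_xU(x)V(x)\le\min\{58H\delta\log(e/\delta),\ 5\sqrt H\,d_{\rm Hel}\}$.

Couple the sequences optimally and, when they agree, couple the marks optimally. This shows that
$$
d_{\rm TV}(\bar P,\bar Q)\le\delta+\sum_xU(x)\,d_{\rm TV}(\mu_x^P,\mu_x^Q).
$$
The proposition follows from the two lemmas. ∎

**Proof of Lemma C.1.** Fix $x$. For $t\in[0,1]$, run recursion (1) with the scores $P_\alpha^tQ_\alpha^{1-t}$, and let $\mu_t$ be the resulting law of the marks. By Lemma B.2, $\mu_t$ has finite support, and the probability of each mark vector is continuously differentiable in $t$.

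On the support of $\mu_t$, let $Z_\alpha=\partial_t\log f_\alpha$. At the leaves, $Z_\alpha=0$. At an internal node, (1) gives
$$
Z_\alpha=Z_{\alpha'}+Z_{\alpha''}+\xi_\alpha\,(\Delta_\alpha+Z_{\alpha'}+Z_{\alpha''}),
$$
where $\xi_\alpha$ is the variable of Lemma B.2 at $\omega_\alpha$. Given the marks below $\alpha$, it has mean zero and second moment at most $J=128/T^2$. By induction, every $Z_\alpha$ has mean zero. Since $x$ is fixed, the marks in the two child subtrees are independent. Hence
$$
\mathbb EZ_\alpha^2\le(1+J)\big(\mathbb EZ_{\alpha'}^2+\mathbb EZ_{\alpha''}^2\big)+J\Delta_\alpha^2 .
$$
The height of $\mathcal G$ is at most $2H$, and $2HJ\le1$. Unrolling the recursion gives $\mathbb EZ_{\langle H\rangle}^2\le eJV(x)^2$.

The survival probabilities do not depend on $t$, so $Z_{\langle H\rangle}=\partial_t\log\mu_t$. For $t\in(0,1)$, the derivative $\partial_t\mu_t$ vanishes wherever $\mu_t$ does, because $\mu_t\ge0$. Therefore
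$$
d_{\rm TV}(\mu_0,\mu_1)\le\frac12\int_0^1\mathbb E_{\mu_t}|Z_{\langle H\rangle}|\,dt\le\frac{\sqrt{128e}}{2T}V(x)\le\frac{10V(x)}T .\qquad∎
$$

**Proof of Lemma C.2.** *The Hellinger bound.* Let $F(A)=d_{\rm Hel}^2(P_A,Q_A)$, which is nondecreasing by data processing. Fix a node $\alpha$ with scope $S$ and context $C$.

The marginal of $U$ on $C\cup S$ is at most $\sqrt{P_{C\cup S}Q_{C\cup S}}$. Also, $\sqrt{uu'}\log^2(u/u')\le4(\sqrt u-\sqrt{u'})^2$ for $u,u'>0$. Thus
$$
\sum_xU(x)\Delta_\alpha^2\le4\sum_{x_C}\sqrt{P(x_C)Q(x_C)}\sum_{x_S}\big(\sqrt{P_\alpha}-\sqrt{Q_\alpha}\big)^2=8\big[F(C\cup S)-F(C)\big].
$$
By (3), $\mathbb E\sum_xU(x)V(x)^2\le24H\,d_{\rm Hel}^2$. Since $U$ has mass at most one, Cauchy–Schwarz gives the bound.

*The total variation bound.* Assume $0<\delta<1$, since otherwise the left side is zero. Write $U(x_A)$ for the unnormalized marginals of $U$, and put $U_\alpha=U(x_{C_\alpha\cup S_\alpha})/U(x_{C_\alpha})$. Define $\Delta_\alpha^P=\log(P_\alpha/U_\alpha)$, and let $V^P$ be the Euclidean norm of these numbers over the internal nodes. Define $V^Q$ likewise. Then $V\le V^P+V^Q$, so by symmetry it suffices to show
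$$
\mathbb E\sum_xU(x)V^P(x)\le29H\delta\log(e/\delta).\tag{4}
$$

Draw $X\sim P$ together with a bit $Y$ such that $\Pr[X=x,Y=0]=U(x)$. Then $\Pr[Y=1]=\delta$. Let $a_A=\Pr[Y=1\mid X_A]$. Since $U(x_A)=P(x_A)(1-a_A)$, we have
$$
\Delta_\alpha^P=\log\frac{1-a_{C_\alpha}}{1-a_{C_\alpha\cup S_\alpha}} .
$$
Now let $F(A)=I(Y;X_A)$ be the mutual information. It is nondecreasing, and it is at most the entropy of $Y$, which is at most $\delta\log(e/\delta)$.

Fix the schedule and divide the internal nodes into $2H$ groups: the block nodes of each stage, and each trunk node by itself. The nodes of a group $\Gamma$ have a common context $C$. On the event $Y=0$ we have $a_C<1$, and we put $s=a_C/(1-a_C)$. If $s=0$, all $\Delta_\alpha^P$ in the group vanish. Otherwise, separating the entries of size at most $s$ from the others gives
$$
\Big(\sum_{\alpha\in\Gamma}(\Delta_\alpha^P)^2\Big)^{1/2}\le s+\sum_{\alpha\in\Gamma}\min\big\{(\Delta_\alpha^P)^2/s,\ |\Delta_\alpha^P|\big\}.
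$$

Integrate this inequality over the event $Y=0$. The term $s$ contributes at most $\mathbb Ea_C=\delta$. For the term of $\alpha$, condition on $X_{C\cup S_\alpha}$ and apply Lemma B.3. Its contribution is at most
$$
9\,\mathbb E\,\mathrm{KL}\big(\mathrm{Ber}(a_{C\cup S_\alpha})\,\|\,\mathrm{Ber}(a_C)\big)=9\big[F(C\cup S_\alpha)-F(C)\big].
$$
The norm $V^P$ is at most the sum of the norms of the groups. Averaging over the schedule and applying (3) bounds the left side of (4) by $2H\delta+27H\delta\log(e/\delta)$. This proves (4). ∎

## Appendix D: Proofs for the Sampler

The schedule is fixed in Sections D.1 and D.2.

### D.1 Useful Lemmas for the Sampler

For a block node $\alpha=(h,v)$ and a sequence $x$ with $P(x)>0$, define
$$
R_\alpha(x)=\frac1{P_\alpha}\max_{x'}P\big(x_{S_\alpha}\mid x_{C_\alpha\cap v},\ x'_{v^c}\big).
$$
For every $A\subseteq v^c$,
$$
P(x_{S_\alpha}\mid x_{C_\alpha\cup A})\le R_\alpha P_\alpha,\tag{5}
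$$
because the left side is an average of the terms in the maximum. Call a configuration $z$ *typical for $P$* if $\bar P(z)>0$ and $R_\alpha(x)\le K$ at every block node.

**Lemma D.1.** *The typical configurations have $\bar P$-mass at least $1-\varepsilon_0$. For a typical configuration, $w_\alpha\le1$ at every node, and $w_\alpha\le1/(nK)$ at every internal node.*

**Lemma D.2.** *If $z$ is typical for $P$, then $\sum_{z'\ne z}w(z')\Pr[z'\text{ alive}\mid z\text{ alive}]\le3H$.*

**Proof of Lemma D.1.** Fix $\alpha=(h,v)$ and $x_{C_\alpha}$. Consider the distributions of $x_{S_\alpha}$ that appear in the maximum. Each is obtained from a column of $M_v$ by keeping the rows that agree with $x_{C_\alpha\cap v}$, summing out the coordinates of $v\setminus O_h$, and normalizing. The first two steps form a fixed linear map, so these distributions span a space of dimension at most $r$.

Lemma B.1 now gives $\mathbb E_P[R_\alpha\mid x_{C_\alpha}]\le r$. There are at most $2nH$ block nodes, so Markov's inequality and a union bound prove the first claim.

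We prove the second claim by induction. At a leaf, $w_\alpha=P_\alpha\le1$. At an internal block node, (5) gives $P_\alpha\le KP_{\alpha'}P_{\alpha''}$. At an internal trunk node, $P_\alpha=P_{\alpha'}P_{\alpha''}$. In both cases $\omega_\alpha\le Kw_{\alpha'}w_{\alpha''}\le K$. By Lemma B.2, $w_\alpha\le\max\{K,2^T\}/L\le1/(nK)$. ∎

**Proof of Lemma D.2.** For $z'\ne z$, let $h\ge1$ be the first index with $z'_{\langle h\rangle}\ne z_{\langle h\rangle}$. The keys of $z$ and $z'$ agree at and below $\langle h-1\rangle$. They differ at $\langle h\rangle$ and in all later stages. Within stage $h$, agreement at a node implies agreement below it.

Let $\mathcal A$ be the set of maximal internal block nodes of stage $h$ at which the keys agree. This set may be empty. The pair $(h,\mathcal A)$ determines the set $\mathcal B$ of all nodes with a common key. By (2),
$$
w(z')\Pr[z'\text{ alive}\mid z\text{ alive}]=\frac{\bar P(z')}{\prod_{\alpha\in\mathcal B}\pi(y_\alpha)},
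$$
where $x$ and $y_\alpha$ refer to $z$ here and below.

Fix $(h,\mathcal A)$, and write $O=O_{h-1}$ and $S=\bigcup_{\alpha\in\mathcal A}S_\alpha$. Every corresponding $z'$ agrees with $z$ on $x_{O\cup S}$ and on the marks in $\mathcal B$. These data determine $\omega_\alpha$ for all $\alpha\in\mathcal B$. The set $\mathcal B$ is closed under taking internal descendants, and marks are drawn from the bottom up. So the $\bar P$-probability of this agreement is
$$
P(x_{O\cup S})\prod_{\alpha\in\mathcal B}\kappa(y_\alpha\mid\omega_\alpha).
$$
The total contribution of $(h,\mathcal A)$ is therefore at most
$$
P(x_O)f_{\langle h-1\rangle}\cdot P(x_S\mid x_O)\prod_{\alpha\in\mathcal A}f_\alpha\ \le\ w_{\langle h-1\rangle}\prod_{\alpha\in\mathcal A}R_\alpha w_\alpha\ \le\ n^{-|\mathcal A|}.
$$
The first inequality uses the chain rule and (5), since the members of $\mathcal A$ correspond to disjoint nodes of $\mathcal T$. The second uses Lemma D.1.

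A stage has $n-1$ internal block nodes. Summing over $\mathcal A$ and $h$ gives at most $H(1+1/n)^{n-1}\le3H$. ∎

### D.2 Proof of Proposition 3.3

**Output law.** Let $\gamma\nu(z)$ be the probability that a round selects $z$ and nothing else. By (2), $\nu\le\bar P$.

A typical $z$ has $w(z)\le1$, so it is selected with probability exactly $\gamma\bar P(z)$. Given this event, Lemma D.2 and the independence of the variables $\theta_{z'}$ show that another configuration is selected with probability at most $3H\gamma=\varepsilon_0$. Hence $\nu$ has mass at least $(1-\varepsilon_0)^2\ge1-2\varepsilon_0$.

The output law is the normalization of $\nu$. Both it and $\bar P$ dominate $\nu$, so their distance is at most $2\varepsilon_0$. The expected number of rounds is at most $2/\gamma$.

**Agreement.** Call a round *bad* if the parties select different sets, and *good* if they select the same singleton. In any other round, neither party stops. The outputs therefore agree whenever a good round comes before every bad round.

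The coins and the variables $\theta_z$ do not depend on the model. So $z$ is selected by exactly one party with probability at most $\gamma|\bar P(z)-\bar Q(z)|$. A round is thus bad with probability at most $2\gamma\bar\delta$.

If $z$ is typical for both models, then both parties select it with probability $\gamma\min\{\bar P(z),\bar Q(z)\}$. Given this event, neither selects anything else with probability at least $1-2\varepsilon_0$. Summing over such $z$ and using Lemma D.1, a round is good with probability at least $\gamma(1-\bar\delta-4\varepsilon_0)$.

The rounds are independent, so the outputs differ with probability at most
$$
\frac{2\bar\delta}{1+\bar\delta-4\varepsilon_0}\le\frac{2\bar\delta}{1+\bar\delta}+8\varepsilon_0 .
$$
If $1-\bar\delta-4\varepsilon_0\le0$, the left side is at least one and the bound is trivial.

**Running time.** Fix an internal node $\alpha$. If it is a block node, also fix the particle $p$ from the preceding stage. For a pair of child particles, let $\pi_0$ be the product of the survival probabilities of their marks. The pair appears in the lists with probability at most $\pi_0$.

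By (1), $\pi_0\omega_\alpha$ equals $P_\alpha$ times the conditional probability of the marks below $\alpha$. So $\pi_0\omega_\alpha$ sums to one over all pairs. By Lemma B.2, the expected size of the list at $\alpha$ is at most $2^{T+1}L$. Including the leaves, every list has expected size at most $B=2^{T+1}L+q$.

The coins of stage $h$ are independent of $\mathcal L_{h-1}$. Given $p$, sibling block lists use disjoint coins and are independent. Each pair has at most $2TL$ possible marks. A round therefore examines $O(HnB^3TL)$ candidates in expectation.

Each candidate requires two oracle calls and rational arithmetic. If $\omega$ has $m$ bits, then $\kappa(y\mid\omega)/\pi(y)$ has $O(m+T+\log L)$ bits. Bit lengths thus grow by at most a constant factor per level of $\mathcal G$, and are bounded by $2^{O(D)}(b+T+\log L)$. A coin of bias $2^j<1$ uses $|j|$ random bits. Comparing $\theta_z$ with a rational number uses $O(1)$ random bits in expectation. Multiplying by the expected number of rounds, using Wald's identity, proves item 3. ∎

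### D.3 Proofs of Theorems 3.4 and 1.1

Run Algorithm 1 and output the sequence $x$ of the returned configuration. The function $t\mapsto2t/(1+t)$ is increasing and $2$-Lipschitz on $[0,\infty)$. Averaging Proposition 3.3 over the schedule and applying Proposition 3.2 gives the bounds of Theorem 3.4, with additive errors $2\varepsilon_0$ for the law and $8\varepsilon_0$ for disagreement.

Let $\tau$ be the polynomial bound on the expected running time, including the time to draw the schedule. Stop after $t=\lceil\tau/\varepsilon_0\rceil$ steps, and output a fixed sequence if the run has not finished. By Markov's inequality, this changes each output with probability at most $\varepsilon_0$. The errors become $3\varepsilon_0$ and $10\varepsilon_0$, both less than $\varepsilon$.

Together, the two runs now query the random function on at most $2t$ strings, each of length at most $t$. Encode these strings injectively in the field with $2^{t+1}$ elements. Replace the random function by one output bit of a uniformly random polynomial of degree less than $2t$. Its values are $2t$-wise independent, so every possible joint transcript of the two runs keeps its probability. The seed has $O(t^2)$ bits. This proves Theorem 3.4.

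For Theorem 1.1, apply Lemma 2.3, so that $D=O(\log n)$ and the rank is at most $r^2$. Then take $T=1200H$ and use $H\ge\log n$. ∎

## Appendix E: Proofs for Section 4

**Proof of Corollary 4.1.** The claim about the law follows from the triangle inequality and convexity. The distance $\delta$ between the two learned models satisfies $\mathbb E\delta\le2\eta$. Theorem 1.1 bounds the probability of disagreement by $3\delta\log(e/\delta)+\varepsilon$. This function is increasing and concave on $[0,1]$, so Jensen's inequality finishes the proof. ∎

**Proof of Corollary 4.2.** Compute $|\mathcal F|$ by dynamic programming. Set $\lambda_0=2\log(4|\mathcal F|/\beta)/\eta$ and draw $m=\lceil(8\lambda_0/\rho)^2\rceil$ examples. Choose a positive integer $M$ such that $\lambda=m\log(1+1/M)$ lies in $[\lambda_0,2\lambda_0]$.

Let $\widehat{\mathrm{err}}$ and $\mathrm{err}$ denote empirical and population error. Define distributions on $\mathcal F$ by
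$$
\hat P(x)\propto e^{-\lambda\widehat{\mathrm{err}}(x)},\qquad P^\star(x)\propto e^{-\lambda\,\mathrm{err}(x)} .
$$
Each mistake contributes the rational factor $M/(M+1)$ to $\hat P$, and depends on a single coordinate of $x$. Thus $\hat P$ is a tensor train of bond dimension $k$ with rational parameters of polynomial length. The learner outputs $\mathsf{Samp}(\hat P;\sigma)$ with a rational $\varepsilon$ between $\min\{\beta,\rho\}/8$ and $\min\{\beta,\rho\}/4$.

*Accuracy.* By Hoeffding's inequality and a union bound, $|\widehat{\mathrm{err}}-\mathrm{err}|\le\eta/4$ on all of $\mathcal F$, except with probability $\beta/2$. The classifiers whose empirical error exceeds the minimum by more than $\eta/2$ have $\hat P$-mass at most $|\mathcal F|e^{-\lambda\eta/2}\le\beta/4$. The sampler adds at most $\beta/4$ to the failure probability.

*Replicability.* Write $g=\widehat{\mathrm{err}}-\mathrm{err}$. Then
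$$
\mathrm{KL}(P^\star\|\hat P)=\lambda\,\mathbb E_{x\sim P^\star}g(x)+\log\mathbb E_{x\sim P^\star}e^{-\lambda g(x)} .
$$
By Jensen's inequality and Hoeffding's lemma, its expectation over the data is at most $\lambda^2/(8m)$. Since $d_{\rm Hel}^2\le\mathrm{KL}/2$, two independent runs satisfy $\mathbb E\,d_{\rm Hel}(\hat P,\hat P')\le\lambda/(2\sqrt m)\le\rho/8$. Theorem 1.1 bounds the probability of disagreement by $5d_{\rm Hel}+\varepsilon$, whose expectation is at most $\rho$. ∎
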